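# SURVIVAL CLASSES IN DENUMERABLE-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

Banks and Sundaram (1992) showed that an optimally chosen arm has at least one type that survives forever with positive probability, and that the best type may nevertheless fail. We ask which sets of types can survive. When the reward distributions have a common support, the types that beat the outside option fall into classes, defined by a pointwise inequality between geometric means of densities. Each class survives or fails as a whole. With bounded likelihood ratios, the possible survival sets are exactly the nonempty unions of classes, at every discount factor. Additive noise with any positive continuous density produces a single class, as does stochastic dominance on a finite reward set. Normal rewards with unequal variances need not. For finite reward sets, we find the exact rate at which patience rescues a rare class, and show that generically the surviving classes are settled by an explicit date. Without genericity, whether the best type survives is undecidable, even when the reward distributions are fixed and only the prior varies.

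KEYWORDS: Bandits, Gittins index, survival, stationary bandits, stochastic dominance, undecidability.

## 1. INTRODUCTION AND SUMMARY

THIS PAPER ASKS WHICH TYPES of an arm an optimal experimenter can end up keeping. In the model of Banks and Sundaram (1992), each arm has one of finitely many reward distributions, and a type *survives* if an arm of that type has a positive chance of being played without interruption forever. They prove that some type survives. They then consider the conjecture that all sufficiently good types do, and refute it by an example in which the best type fails and the second-best pays a deterministic reward. Finally, they show that under the monotone likelihood ratio property (MLRP), any type better than a survivor is a survivor. As far as we know, nothing further has been established about the identity of the survivors.

We characterize the sets of types that can survive when no reward rules out any type. Call a type *good* or *bad* according as its mean is above or below the per-period value of the outside option. Section 3 shows that the index rule is governed, up to a constant, by the posterior odds of the likeliest good type against the likeliest bad one.

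Section 4 contains the main result. A *wall* separates two good types if a weighted geometric mean of their densities lies everywhere below a weighted geometric mean of bad densities. No record of rewards can then favor both good types over all the bad ones. Joining the pairs that no wall separates divides the good types into *classes*. Theorem 4.1 shows that the survivors always form a union of classes, and that with bounded likelihood ratios every nonempty union occurs. Thus the best type is sure to be among the survivors only when every good type is. Whether this is so does not depend on the discount factor.

The criterion is easy to use. All good types survive when the reward is the type plus noise with a positive continuous density, however heavy-tailed or multimodal (Theorem 4.2). Stochastic dominance is enough on a finite reward set, but not on a countable one. The best type can fail with normal rewards, and it can fail in a stationary bandit where nearly every arm is of that type. A rare type behind a wall needs prior probability of order $(1-\delta)^{1/\alpha}$, where $\delta$ is the discount factor and $\alpha$ is an exponent read off the walls (Theorem 4.3).

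Section 5 takes the prior as given. For almost all distributions on a finite reward set, an arm is committed to one class by a known date (Theorem 5.1). For the remaining distributions no general method exists: the question whether the best type survives can encode the halting problem (Theorem 5.2).

In the language of job matching, suppose a firm employs steady workers, erratic poor workers, and a few stars. A run of exceptional output discredits the hypothesis that the worker is steady before it establishes that she is a star. In between she looks erratic, and the firm dismisses her. A wall says that every possible record leading to her recognition passes through this stage.

The related literature is mostly concerned with whether learning can fail. This is the subject of Rothschild (1974) and Brezzi and Lai (2000) for optimal strategies, and of the characterization of Slivkins, Xu, and Zuo (2025) for greedy ones. Our question is under which types failure is *certain*. Fudenberg and He (2026) prove that losses vanish uniformly with patience for priors comparable to Dirichlet priors, and give a prior with an atom for which an inferior arm is chosen forever at some true parameter. Kartik, Lee, Liu, and Rappoport (2024) study social learning through a condition that single signals distinguish a state from a set of states, and verify it for thin-tailed location families. Our condition concerns pairs of types and records of any length.

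Several of our tools are borrowed. Describing posteriors by Kullback–Leibler comparisons goes back to Berk (1966); see also Esponda, Pouzo, and Yamamoto (2021). Steering beliefs with a finite string of outcomes and then holding them with a martingale inequality is a technique used by Fudenberg, Lanzani, and Strack (2021). Lemma 3.1 uses a test of power one (Robbins (1970)). Undecidability is known for partially observed Markov decision problems with a changing hidden state (Madani, Hanks, and Condon (2003)). Here the hidden state never changes and the optimal strategy is a known index rule.

Section 2 fixes notation, and Section 6 lists what remains open. Proofs not given in the text are in the Appendices.

## 2. THE FRAMEWORK

A principal plays independent arms and discounts by $\delta\in[0,1)$. We follow one arm. It has types $1,\ldots,K$, with densities $f_k$ and finite means $R_1\ge\cdots\ge R_K$. Densities are taken with respect to Lebesgue or counting measure. We assume *common support*: every $f_k$ is strictly positive on the same reward set $\mathfrak R$, and zero elsewhere. The prior $\pi$ is strictly positive, and $P_k$ is the law of the rewards under type $k$.

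Let $M(p)$ be the dynamic allocation index of Gittins and Jones (1974) at the belief $p$. This is the smallest terminal payment that the principal would accept in place of the arm. Let $m^*$ be the supremum of the indices of the other arms. As in Banks and Sundaram (1992), the arm is *retained* at $p$ if $M(p)\ge m^*$.

We call $\nu=(1-\delta)m^*$ the *reservation reward*, and assume $R_K<\nu<R_1$, the other cases being trivial. Any such $\nu$ arises when the alternative is an arm with known mean. In a *stationary bandit* there are infinitely many a priori identical arms, and $m^*=M(\pi)$.

For a stopping time $\tau\ge1$, possibly infinite, let $T_k(\tau)=E_k\sum_{t=0}^{\tau-1}\delta^t$. Then $1\le T_k(\tau)\le 1/(1-\delta)$. For $w\in\mathbb R^K_+$ define

$$\Phi(w)=\sup_{\tau\ge1}\sum_k w_k(R_k-\nu)T_k(\tau).\tag{2.1}$$

At a belief $p$, this is the gain from playing at least once over taking $m^*$ immediately. Hence $\Phi(p)$ has the same sign as $M(p)-m^*$ (Banks and Sundaram (1992, Appendix I, Claim 2)). Since $\Phi$ is continuous and positively homogeneous, we may describe beliefs by unnormalized weights. A prior is *admissible* if $\Phi(\pi)\ge0$. It defines a stationary bandit with reservation reward $\nu$ exactly when $\Phi(\pi)=0$.

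The good and bad types are
$$G=\{k\mid R_k>\nu\},\qquad B=\{k\mid R_k<\nu\}.$$
Types with $R_k=\nu$ do not enter (2.1), so deleting them changes no decision. We delete them, and do not study their survival.[1]

For a history $h=(r_1,\ldots,r_t)$, let $L_k(h)=\prod_i f_k(r_i)$. The posterior weights are $\pi_kL_k(h)$. A history is *viable* if the arm is retained at each of its initial segments, including the empty one and $h$ itself. Let $U_k$ be the $P_k$-probability that the arm is retained at all dates. The *survival set* is $S=\{k\mid U_k>0\}$.

**THEOREM 2.0** (Banks and Sundaram (1992, Theorem 5.1)): *If the prior is admissible, then $S$ is nonempty.*

[1] Such a type can fail for an elementary reason. With Bernoulli means $0.9, 0.3, 0.1$ and $\nu=0.3$, the middle type drives the odds of type 1 against type 3 to zero.

## 3. THE INDEX AND THE POSTERIOR ODDS

For $g\in G$ define
$$x_g(h)=\min_{b\in B}\log\frac{L_g(h)}{L_b(h)},\qquad z_g(h)=\min_{b\in B}\log\frac{\pi_gL_g(h)}{\pi_bL_b(h)}.$$
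Thus $z_g$ is the log posterior odds of $g$ against the likeliest bad type. For concatenated histories,
$$z_g(hh')\ge z_g(h)+x_g(h').\tag{3.1}$$
Write $s=\log[1/(1-\delta)]$.

**LEMMA 3.1:** *There is a constant $C\ge0$, depending only on the densities and $\nu$, such that:*

*(i) If the arm is retained at $h$, then $\max_{g\in G}z_g(h)\ge-s-C$.*

*(ii) If $z_g(h)\ge-s+C$, then the arm is retained at $h$. With conditional $P_g$-probability at least $1/2$, it is also retained at all later dates.*

*(iii) Under a good type $g$, both $x_g$ and $z_g$ tend to $+\infty$ almost surely. Under a bad type, every $z_g$ tends to $-\infty$ almost surely.*

By (i) and (iii), $S\subset G$.

## 4. THE SETS OF SURVIVING TYPES

A *wall* between good types $j$ and $k$ consists of a number $\alpha\in[0,1]$ and a probability vector $\beta$ on $B$ such that
$$f_k(r)^{\alpha}f_j(r)^{1-\alpha}\le\prod_{b\in B}f_b(r)^{\beta_b}\quad\text{for almost all }r\in\mathfrak R.\tag{4.1}$$
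If there is no wall, $j$ and $k$ are *linked*. The *classes* are the connected components of $G$ under this symmetric relation. They depend only on the densities and the division of types into good and bad.

**LEMMA 4.1:** *(i) Every wall has $0<\alpha<1$, and for almost every history,*
$$\alpha x_k(h)+(1-\alpha)x_j(h)\le0.\tag{4.2}$$
*(ii) Types $j$ and $k$ are linked if and only if $x_j>0$ and $x_k>0$ on a non-null set of histories of some length.*

For finite $\mathfrak R$, part (ii) says that $j$ and $k$ are linked when some frequency distribution of rewards is closer to both, in Kullback–Leibler divergence, than to any bad type.

Say that *likelihood ratios are bounded* if $f_g/f_b$ is bounded above for all $g\in G$ and $b\in B$. This is automatic when $\mathfrak R$ is finite.

**THEOREM 4.1:** *Fix the densities, $\nu$, and any $\delta\in[0,1)$.*

*(i) For every admissible prior, $S$ is a nonempty union of classes.*

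*(ii) Suppose likelihood ratios are bounded. Then every nonempty union of classes equals $S$ on a nonempty open set of priors. Moreover, every single class equals $S$ in some stationary bandit with reservation reward $\nu$.*

For (i), a surviving type $j$ can build up arbitrarily favorable odds. If $k$ is linked to $j$, there are then records that raise the odds of $k$ without bound while preserving those of $j$. For (ii), suppose $k$ is rare and is separated by walls from the common good types. While the arm is retained on the strength of a common type, (4.2) caps the evidence for $k$. So $k$ never becomes likely enough to justify retention on its own.

The theorem determines when the conjecture considered by Banks and Sundaram is true, and shows that its strong and weak forms coincide.

**COROLLARY 4.1:** *Suppose likelihood ratios are bounded. Consider all stationary bandits with the given densities, discount factor $\delta$, and reservation reward $\nu$. The following are equivalent:*

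*(a) In each of them, every good type survives.*

*(b) In each of them, $k\in S$ implies $\{1,\ldots,k\}\subset S$.*

*(c) In each of them, type 1 survives.*

*(d) $G$ is a single class.*

PROOF: Clearly (a) implies (b), and (b) implies (c) because $S\neq\emptyset$. If (d) fails, apply Theorem 4.1(ii) to a class that omits type 1; then (c) fails. Finally, (d) implies (a) by Theorem 4.1(i). *Q.E.D.*

The next result needs no bound on likelihood ratios.

**THEOREM 4.2:** *Under any one of the following conditions, all pairs of good types are linked. Hence $S=G$ for every $\nu$, every $\delta$, and every admissible prior.*

*(a) The reward of type $k$ is $\psi(\theta_k+\varepsilon)$. Here $\varepsilon$ has a positive continuous density $\varphi$ on $\mathbb R$, and $\psi$ has a positive continuous derivative.*

*(b) $\mathfrak R$ is finite, and each good type stochastically dominates each bad type.*

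*(c) The densities satisfy MLRP.*

Condition (a) covers additive and multiplicative noise. Even under (c) the conclusion adds to Corollary 5.1 of Banks and Sundaram, which shows that $S$ is an initial segment of the types but does not say where it ends.

We now give three stationary bandits with common support in which the best type fails. In each, $G=\{1,2\}$ and $B=\{3\}$.

*Example 4.1:* Let the types be $N(6,1)$, $N(1,1)$, and $N(0,4)$, the second argument being the variance. Then
$$\log\frac{\sqrt{f_1(r)f_2(r)}}{f_3(r)}=\log2-\frac{13}{12}-\frac38\Big(r-\frac{14}3\Big)^2<0.$$
This is a wall, and it persists under small changes in the means and variances. The ratios $f_1/f_3$ and $f_2/f_3$ are bounded. So for every $\delta$, Theorem 4.1(ii) gives a stationary bandit in which every arm with mean 6 that is tried is discarded, and the arm finally kept has mean 1.

*Example 4.2:* Finiteness cannot be dropped from Theorem 4.2(b). Let $\mathfrak R=\{0,1,2,\ldots\}$. For $n\ge1$ put $f_3(n)=2^{-n}/6$, and let $(f_1/f_3,\,f_2/f_3)$ equal $(6,1/6)$ at even $n$ and $(1/3,3)$ at odd $n$. Each type puts its remaining mass at 0.

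For $n\geq 1$, the three probabilities of $\{r\ge n\}$ are in the ratio $37:10:9$ if $n$ is even, and $40:37:18$ if $n$ is odd. So the types are ordered by stochastic dominance, and $f_1(0)<f_2(0)<f_3(0)$. Hence $\sqrt{f_1f_2}\le f_3$ everywhere, and Theorem 4.1(ii) applies again.

*Example 4.3:* The failing type need not be rare. Consider these distributions, with $0<a<1$:

| | $r=-1$ | $r=a$ | $r=1$ |
|---|---|---|---|
| Type 1 | $1/3$ | $1/3-\eta$ | $1/3+\eta$ |
| Type 2 | $1/15$ | $13/15$ | $1/15$ |
| Type 3 | $1/3$ | $1/3$ | $1/3$ |

For every $\delta$, one can choose $\eta$, $a$, and a prior with $\pi_1$ arbitrarily close to 1, so that $R_1>R_2>R_3$ and yet $U_1=0$ in the stationary bandit. Appendix II verifies this.

Patience does not change which survival sets are possible, but it does change the priors that produce them. Let $A$ be a nonempty union of classes other than $G$. For $j\in A$ and $k\in G\setminus A$, let $\alpha(j,k)$ be the largest exponent on $f_k$ in a wall between them. It exists because the walls form a compact set. Put
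$$\alpha(A)=\min\{\alpha(j,k)\mid j\in A,\ k\in G\setminus A\}\in(0,1).$$

**THEOREM 4.3:** *Let $\mathfrak R$ be finite. Fix $\nu$ and positive prior weights on $A\cup B$, and give weight $\epsilon$ to each type in $G\setminus A$. There are constants $c,c'>0$ such that, for all $\delta$ close enough to 1,*
$$S=A\ \text{ if }\ \epsilon\le c(1-\delta)^{1/\alpha(A)},\qquad S\supsetneq A\ \text{ if }\ \epsilon\ge c'(1-\delta)^{1/\alpha(A)}.$$

By Lemma 3.1, the rare types would justify a trial by themselves only if $\epsilon$ were at least of order $1-\delta$. The excess of $1/\alpha(A)$ over 1 measures how much they gain from the principal's interest in the common good types.

## 5. SURVIVAL FROM A GIVEN PRIOR

It remains to ask which classes survive from a specified prior. Call a good type a *leader* at $h$ if no good type has higher posterior probability there.

**THEOREM 5.1:** *Fix $K$ and a finite $\mathfrak R$. For Lebesgue-almost every list $(f_1,\ldots,f_K)$, and every $\nu$, there is a constant $c$ with the following property. Take any $\delta$, any admissible $\pi$, and any integer*
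$$t^*\ge c\Big[1+\log\frac1{(1-\delta)\min_k\pi_k}\Big].$$

*(i) Along a viable history, the leaders at all dates $t\ge t^*$ belong to one class.*

*(ii) A class survives if and only if it contains a leader at some viable history of length $t^*$.*

So a worker is typecast by date $t^*$. If she is then taken for a member of the wrong class, she is eventually dismissed with probability one. Also, $S$ is determined by the retention decisions at finitely many beliefs.

The proof shows that, generically, walls can be chosen with strict inequality in (4.1). When a wall holds with equality at some rewards, beliefs can travel along it for an arbitrarily long time and still cross. This is enough to simulate computation.

**THEOREM 5.2:** *For every $\bar\delta<1$ there exist a finite set of rational rewards, a finite list of types with strictly positive rational probabilities and $R_1>R_2$, and a computable sequence of rational priors $(\pi^n)$, with the following property. For every $\delta\le\bar\delta$, the set*
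$$\{n\mid U_1>0\text{ in the stationary bandit with prior }\pi^n\}$$
*is undecidable. On this set, $U_1$ is not bounded below by any positive computable function of $n$.*

In the construction, most rewards are instructions of a counter machine, and the log posterior weights record its configuration. An illegal instruction makes a bad type the likeliest, and the arm is discarded. Any reward that is not an instruction puts the best type permanently out of reach, unless the machine has already halted. Only the halting step carries the belief across the wall. The difficulty does not lie in computing the index: the proof uses only the bounds $1\le T_k\le1/(1-\delta)$.

## 6. CONCLUSION

For arms with common support and bounded likelihood ratios, "if $j$ survives then so does $k$, whatever the prior" is an equivalence relation on the good types. It is determined by (4.1), and the ranking of the good types plays no part in it.

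Two cases remain open. With unbounded likelihood ratios, Theorem 4.1(i) holds, but one reward may carry the belief over a wall. For instance, a good type $k$ for which $f_k/\max_{b\in B} f_b$ is essentially unbounded survives from every admissible prior, by Lemma 3.1(ii). We have not determined which unions of classes occur in that case. Without common support, the records by which one type survives may be impossible for another, and a different description will be needed.

## APPENDIX I

### Proof of Lemma 3.1

Let $p$ be the posterior at $h$. Note that $\max_g z_g(h)=\log(\max_Gp_g/\max_Bp_b)$.

(i) The bounds on $T_k$ give
$$\Phi(p)\le\frac{K(R_1-\nu)}{1-\delta}\max_Gp_g-\min_B(\nu-R_b)\cdot\max_Bp_b.$$
If $\Phi(p)\ge0$, the claim follows on taking logarithms.

(ii) For $g\in G$ and $b\in B$, let $\rho_{gb}=\int\sqrt{f_gf_b}$. This is less than 1 because the two distributions differ. Let $\tau$ be the first date at which $\sum_bL_b/L_g\ge2|B|$. Under $P_g$ this sum is a nonnegative martingale starting at $|B|$. The maximal inequality gives $P_g(\tau=\infty)\ge1/2$, so $T_g(\tau)\ge1/[2(1-\delta)]$.

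On $\{\tau>t\}$ we have $L_b\le\sqrt{2|B|L_gL_b}$ at date $t$. Hence $P_b(\tau>t)\le\sqrt{2|B|}\,\rho_{gb}^t$. Using this $\tau$ in (2.1) and dropping the other good types,
$$\Phi(p)\ge\frac{p_g(R_g-\nu)}{2(1-\delta)}-\sum_{b\in B}p_b(\nu-R_b)\frac{\sqrt{2|B|}}{1-\rho_{gb}}.$$
So there is $C_0$, depending only on the densities and $\nu$, such that the arm is retained whenever $z_g\ge-s+C_0$.

Now apply the same stopping time to the rewards after $h$. On the event that it is infinite, (3.1) shows that $z_g$ never falls below $z_g(h)-\log(2|B|)$. It suffices to take $C\ge C_0+\log(2|B|)$.

(iii) At date $t$, $E_g\sqrt{L_b/L_g}=E_b\sqrt{L_g/L_b}=\rho_{gb}^t$, which is summable. So $L_b/L_g\to0$ almost surely under $P_g$, and $L_g/L_b\to0$ almost surely under $P_b$. *Q.E.D.*

## APPENDIX II

Throughout, let $\xi_{gb}(r)=\log[f_g(r)/f_b(r)]$. Suppose $y$ is a probability vector on $\{j,k\}\times B$. Then the inequality
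$$\sum_{g,b}y_{gb}\,\xi_{gb}(r)\le0\quad\text{for almost all }r\tag{II.1}$$
is exactly (4.1), with $\alpha=\sum_by_{kb}$ and $\beta_b=y_{jb}+y_{kb}$. Every pair $(\alpha,\beta)$ arises in this way.

### II.1. Proof of Lemma 4.1

(i) If $\alpha=1$, then $f_k\le\prod_b f_b^{\beta_b}\le\sum_b\beta_bf_b$. Both ends integrate to 1, so they agree almost everywhere. Then $R_k=\sum_b\beta_bR_b<\nu$, a contradiction. The case $\alpha=0$ is symmetric. Multiplying (4.1) along a history gives $L_k^\alpha L_j^{1-\alpha}\le\max_bL_b$, which is (4.2).

(ii) By (4.2), a wall rules out such a set of histories. Conversely, suppose there is no wall. Let $E$ be the support of the distribution of the vector $\xi(r)=(\xi_{gb}(r))$, indexed by $\{j,k\}\times B$. It is the same under every type.

If the convex hull of $E$ missed the open positive orthant, a separating hyperplane would give (II.1). So the hull meets the orthant. Approximating the convex weights by rationals, we find $e_1,\ldots,e_t\in E$, not necessarily distinct, whose sum is strictly positive in every coordinate. If $V_i$ are small enough neighborhoods of the $e_i$, then $x_j,x_k>0$ on the non-null set $\prod_i\xi^{-1}(V_i)$. *Q.E.D.*

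### II.2. Proof of Theorem 4.1

*Part (i).* By Theorem 2.0, it suffices to show that if $j\in S$ and $k$ is linked to $j$, then $k\in S$.

Take a non-null set $H$ of histories as in Lemma 4.1(ii). Passing to a non-null subset, we may assume there are constants $\gamma,D>0$ such that $x_k\ge\gamma$ on $H$, and $x_j\ge-D$ on all initial segments of members of $H$.

Since $j\in S$ and $z_j\to\infty$ under $P_j$, there is a non-null set $H_0$ of viable histories of a common length on which $z_j\ge-s+C+D$. Shrinking it, we may assume $z_k\ge-D'$ on $H_0$, for some constant $D'$.

Consider a history $h_0h_1\cdots h_n$ with $h_0\in H_0$ and $h_1,\ldots,h_n\in H$. By (3.1), each complete block raises $z_j$, and a partial block lowers it by at most $D$. So $z_j\ge-s+C$ from the end of $h_0$ onward, and the history is viable. At its end, $z_k\ge n\gamma-D'$, which exceeds $-s+C$ for large $n$. By common support, $H_0\times H^n$ has positive $P_k$-probability. Lemma 3.1(ii) now gives $U_k>0$.

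Part (ii) rests on the following lemma.

**LEMMA A.1:** *Suppose likelihood ratios are bounded. Let $A\ne G$ be a nonempty union of classes, and let $\alpha=\alpha(A)$. For each $D\ge1$ there is $c>0$, independent of $\delta$, such that $S\subset A$ whenever the prior weights satisfy*
$$w_j\le D\ \ (j\in A),\qquad w_b\ge1/D\ \ (b\in B),\qquad w_k\le c(1-\delta)^{1/\alpha}\ \ (k\in G\setminus A).$$

PROOF: Choose $J\ge0$ with $\xi_{gb}\le J$ for all $g$ and $b$. One reward then raises any $x_g$ by at most $J$. For each $j\in A$ and $k\in G\setminus A$, fix a wall with exponent at least $\alpha$ on $f_k$. Discard the null set of rewards where any of these walls fails.

Put $Y=s+C+2\log D$ and $X=(1/\alpha-1)Y+J$. For all good $g$ we have $z_g\le x_g+\log(Dw_g)$. Hence, if $k\in G\setminus A$ and $x_k\le X$,
$$z_k\le-s+(1/\alpha-1)(C+2\log D)+J+\log(Dc).$$
Choose $c$ so that the right side is below $-s-C$. This choice does not involve $\delta$.

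We claim that $x_k\le X$ for all $k\in G\setminus A$ along every viable history. This is true at date 0. Suppose it is true at a date when the arm is retained. Then $z_k<-s-C$ for all such $k$. By Lemma 3.1(i), some $j\in A$ has $z_j\ge-s-C$, and therefore $x_j\ge-Y$. By (4.2), $x_k\le(1/\alpha-1)Y=X-J$ for every $k\in G\setminus A$. So $x_k\le X$ at the next date, proving the claim.

Since $x_k\to\infty$ under $P_k$, it follows that $U_k=0$. *Q.E.D.*

*Part (ii).* Let $A$ be a nonempty union of classes. Take $w_b\in(1/2,1)$ on $B$ and $w_j\in(e^C,2e^C)$ on $A$. By Lemma 3.1(ii) at the empty history, the prior is admissible and $A\subset S$. If $A\neq G$, take also $0<w_k<c(1-\delta)^{1/\alpha(A)}$ on $G\setminus A$, with $c$ given by Lemma A.1 for $D=2e^C$. Then $S=A$, and these weights describe an open set of priors.

Next let $A$ be a single class. Give weight 1 to each type in $A$, weight $\epsilon\le1$ to each other good type, and weight $\theta$ to each bad type. Taking $\tau=1$ shows that $\Phi>0$ for all $\theta\le\theta_0$, where $\theta_0>0$ does not depend on $\epsilon$. For large $\theta$, $\Phi<0$. So $\Phi=0$ at some $\theta>\theta_0$, which defines a stationary bandit with reservation reward $\nu$.

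For small $\epsilon$ we have $S\subset A$. This is trivial if $A=G$, and otherwise follows from Lemma A.1 with $D=\max\{1,1/\theta_0\}$. By part (i), $S=A$. *Q.E.D.*

### II.3. Proof of Theorem 4.2

(a) Suppose (4.1) holds. Let $\Theta$ equal $\theta_k$ with probability $\alpha$ and $\theta_j$ otherwise. Independently, let $\Theta'$ equal $\theta_b$ with probability $\beta_b$. Mean rewards increase with $\theta$, so $\Theta>\Theta'$. Substitute $r=\psi(u)$ in (4.1). The Jacobians cancel, and by continuity
$$E\log\varphi(u-\Theta)\le E\log\varphi(u-\Theta')\quad\text{for all }u.$$
This says that
$$F(u)=E\int_{u-\Theta}^{u-\Theta'}\log\varphi(v)\,dv$$
has a nonnegative derivative.

For an interval $I$ of length $l$, Jensen's inequality gives $\int_I\log\varphi\le l\log(l^{-1}\int_I\varphi)$. Since $\varphi$ is integrable, the right side tends to $-\infty$ as $I$ moves to $+\infty$. Thus $F(u)\to-\infty$ as $u\to+\infty$, a contradiction.

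(b) Suppose (4.1) holds. Consider the types $j$, $k$, and those $b$ with $\beta_b>0$. Let $r$ be the largest reward to which they do not all give the same probability. They agree above $r$, so dominance gives $\min\{f_j(r),f_k(r)\}\ge f_b(r)$ for each such $b$. These numbers are not all equal, and all their exponents in (4.1) are positive. Hence (4.1) fails at $r$.

(c) Each set $\{r\mid f_g(r)>f_b(r)\}$ is non-null, and by MLRP it is an upper set of $\mathfrak R$. These finitely many sets are nested, so their intersection is non-null. Apply Lemma 4.1(ii) with histories of length one. *Q.E.D.*

### II.4. Verification of Example 4.3

Fix $\epsilon\in(0,1)$. Choose $\eta>0$ so small that
$$\frac{\eta}{(1-\delta)^2}\le\frac\epsilon4,\qquad(1+3\eta)\Big(\frac4{1-\delta}\Big)^{2\eta}\le1+\frac\epsilon4.\tag{II.2}$$
Let $\gamma=R_1-R_2=\eta(1-a)-8a/15$, and set $\nu=R_2-\gamma$. As $a$ increases to $15\eta/(8+15\eta)$, the number $\gamma$ decreases to 0, while $\nu-R_3$ has a positive limit. Take $a$ just below this value, and use the prior weights
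$$\Big(\frac1{2\gamma},\ \frac\epsilon\gamma,\ \frac\theta{\nu-R_3}\Big).$$
With $X=L_1/L_3$ and $Y=L_2/L_3$, the arm is retained if and only if
$$\sup_\tau\,[XT_1(\tau)+\epsilon YT_2(\tau)-\theta T_3(\tau)]\ge0.$$
Choose $\theta$ to give equality at $X=Y=1$, so that the bandit is stationary. Taking $\tau=1$ shows that $\theta\ge1+\epsilon$. The value of $\theta$ does not depend on $a$, so $\pi_1\to1/(1+2\epsilon)$ as $\gamma\to0$.

The laws of the first $t$ rewards under types 1 and 3 differ by at most $t\eta$ in total variation. Hence $T_1\le T_3+\eta/(1-\delta)^2\le(1+\epsilon/4)T_3$ for every $\tau$. Also, since $2\log(13/5)<3<2\log5$, we have $(f_1/f_3)(f_2/f_3)^{2\eta}\le1$ at all three rewards. So $X\le Y^{-2\eta}$ always.

Suppose $X\le1+\epsilon/4$, as is true initially. Then $XT_1-\theta T_3\le-\epsilon/4$ for every $\tau$, so retention requires $Y\ge(1-\delta)/4$. This gives $X\le[4/(1-\delta)]^{2\eta}$. One reward multiplies $X$ by at most $1+3\eta$, so by (II.2), $X\le1+\epsilon/4$ at the next date. Thus $X$ is bounded along viable histories. As $X\to\infty$ under $P_1$, we have $U_1=0$. *Q.E.D.*

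### II.5. Proof of Theorem 4.3

For $\delta$ near 1, Lemma 3.1(ii) at the empty history shows that the prior is admissible and $A\subset S$. The first assertion then follows from Lemma A.1.

For the second, choose $j\in A$ and $k\in G\setminus A$ with $\alpha(j,k)=\alpha:=\alpha(A)$. We claim there is $n\in\mathbb R_+^{\mathfrak R}$ with
$$\sum_rn(r)\xi_{jb}(r)\ge-\alpha,\qquad\sum_rn(r)\xi_{kb}(r)\ge1-\alpha\qquad(b\in B).$$
Otherwise, Farkas' lemma gives a probability vector $y$ that satisfies (II.1) and $(1-\alpha)\sum_by_{kb}>\alpha\sum_by_{jb}$. This is a wall with exponent greater than $\alpha$ on $f_k$, contrary to the definition of $\alpha(j,k)$.

Let $u$ increase from 0 to $\bar u$, and write down the reward $r$ whenever $un(r)$ reaches a positive integer. In every initial segment of the resulting history, the count of each $r$ is within 1 of $un(r)$, for a common $u\le\bar u$. Hence there is $C_1$, independent of $\delta$, $\epsilon$, and $\bar u$, such that
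$$z_j\ge-\alpha\bar u-C_1\ \text{ throughout},\qquad z_k\ge(1-\alpha)\bar u+\log\epsilon-C_1\ \text{ at the end}.$$
Take $\bar u=(s-C-C_1)/\alpha$, which is positive for $\delta$ near 1. The first bound makes the history viable. If $\epsilon\ge c'e^{-s/\alpha}$, the second gives
$$z_k\ge-s+\log c'-(1/\alpha-1)(C+C_1)-C_1.$$
For large $c'$ this is at least $-s+C$, and so $k\in S$. *Q.E.D.*

## APPENDIX III

### III.1. Proof of Theorem 5.1

*Step 1: A generic property.* For a type $j$, a nonempty set $I$ of other types, and a nonempty $E\subset\mathfrak R$, consider the matrix
$$\Lambda=\big[\log(f_i(r)/f_j(r))\big]_{i\in I,\,r\in E}.$$
For almost every list of distributions, all these matrices have full rank. To see this, fix $f_j$ and a nonzero $a\in\mathbb R^E$. The function $f_i\mapsto\sum_ra_r\log(f_i(r)/f_j(r))$ is analytic and unbounded on the open simplex, so its zero set is null. Hence each row avoids any given proper subspace almost surely. Adding rows one at a time and using Fubini's theorem proves the claim. Assume this property from now on.

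*Step 2: Strict walls.* Let $j$ and $k$ lie in different classes. Consider the zero-sum game in which the maximizer picks $r$, the minimizer picks $(g,b)\in\{j,k\}\times B$, and the payoff is $\xi_{gb}(r)$. By (II.1), its value is at most 0.

Suppose the value is 0, with optimal strategies $q$ and $y$. Then $y$ defines a wall $(\alpha,\beta)$ that holds with equality on the support $E$ of $q$. Put $m_i=\sum_rq(r)\log f_i(r)$. We have
$$\min\{m_j,m_k\}\ge\max_{b\in B}m_b,\qquad\alpha m_k+(1-\alpha)m_j=\sum_b\beta_bm_b.$$
Since $0<\alpha<1$, it follows that $m_i=m_j$ for every $i$ in $I=\{k\}\cup\{b\mid\beta_b>0\}$. Thus $q$ is a nonzero right null vector of $\Lambda$. Equality in the wall makes $(\alpha,-\beta)$ a nonzero left null vector. This contradicts full rank.

The value is therefore negative. So there is $\gamma>0$ such that $\min\{x_j,x_k\}\le-\gamma t$ at every history of length $t$, for all $j$ and $k$ in different classes.

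*Step 3: Conclusion.* Let $J\geq 0$ bound all the $\xi_{gb}$. Since $z_g\le x_g+\log(1/\min_i\pi_i)$, a suitable $c$ ensures that
$$\min\{z_j,z_k\}<-s-C-J\quad\text{at all dates }t\ge t^*,$$
for $j$ and $k$ in different classes.

If the arm is retained at such a date, every leader $j$ has $z_j\ge-s-C$. So every good $k$ outside its class has $z_k<-s-C$, both at that date and at the next. Such a $k$ cannot be a leader at either date while the arm is retained. This proves (i). It also shows that on a surviving path, $z_k\to\infty$ is possible only if $k$ is in the class of the leaders at $t^*$. With Lemma 3.1(iii), this gives the "only if" in (ii).

Conversely, let $h$ be viable, of length $t^*$, with leaders in the class $A$. Apply Theorem 2.0 to the posterior at $h$. Some good type $k$ survives from $h$ with positive probability, and $k\in A$ by the previous paragraph. Since $P_k(h)>0$, we have $k\in S$. By Theorem 4.1(i), $A\subset S$. *Q.E.D.*

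### III.2. Proof of Theorem 5.2

*Step 1: The machine.* A two-counter machine has finitely many states and two nonnegative integer counters $c_1,c_2$. Each instruction either increments a counter, or branches on whether a counter is zero, decrementing it if it is not. There is a fixed machine for which halting from the counters $(n,0)$ is undecidable (Minsky (1967, Ch. 14)).

We rewrite this machine as a finite set of *transitions* $(q,q',\Delta)$, each of which moves from state $q$ to state $q'$ and adds $\Delta\in\{-1,0,1\}^2$ to the counters. Divide the states into $Q_0,Q_1,Q_2$. A configuration is *legal* if the counters are nonnegative, and $c_i=0$ whenever the state is in $Q_i$, for $i=1,2$. A branch on $c_i$ becomes a choice between decrementing $c_i$ and passing through a new state in $Q_i$. All other states are in $Q_0$.

By inserting further states, we may assume that $q\ne q'$ in every transition, that no transition enters the initial state $q_0$, and that none leaves the halting state $q_{\rm h}\neq q_0$. The sequences of transitions that stay legal are exactly the initial segments of the computation.

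As is usual for vector addition systems, represent a configuration by $y=(\sigma,c_1,c_2)\in\mathbb Z^d$, where $\sigma$ is the unit vector of the state. The initial vector is $y^0=(e_{q_0},n,0)$. A transition adds $(e_{q'}-e_q,\Delta)$, and we allow any transition to be added at any time. One used in the wrong state makes a coordinate equal to $-1$. With $c_0=0$, put
$$v_i(y)=c_i+\sum_{q\notin Q_i}\sigma_q\qquad(i=0,1,2).$$
The coordinates of $\sigma$ always sum to 1. So $y$ is a legal configuration exactly when $y\ge0$ and $\min_iv_i(y)=0$.

*Step 2: The types.* There are $K=d+8$ types, each with an affine *score* $\ell_k(y)$. Step 4 confirms the labels good and bad.

| Type | Label | Score |
|---|---|---|
| $1$ | good | $6\sigma_{q_{\rm h}}-3$ |
| $g_i$, $i=0,1,2$ | good | $1-2v_i$ |
| $b_i$, $i=0,1,2$ | bad | $(\ell_1+\ell_{g_i})/2=3\sigma_{q_{\rm h}}-1-v_i$ |
| one type for each coordinate $y_m$ | bad | $-2(d+1)y_m$ |
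| one further type | bad | $\sigma_{q_0}$ |

Let $\Gamma$ be the highest good score minus the highest bad score. Then:

(a) At $y^0$, both highest scores are 1, and $\ell_1=-3$.

(b) At every later legal configuration, $\Gamma=1$. The two highest scores are 1 and 0 before halting. At halting they are $\ell_1=3$ and 2.

(c) At an illegal vector reached in one step from a legal nonhalting configuration, $\Gamma\le-1$.

To check (c), note that all coordinates are at least $-1$ and $\sigma_{q_{\rm h}}\le1$. If some coordinate equals $-1$, then a bad score equals $2d+2$, while all good scores are at most $2d+1$. Otherwise the state is in $Q_1\cup Q_2$ and every $v_i\ge1$. Then all good scores are at most $-1$, while $\sigma_{q_0}=0$.

*Step 3: The distributions.* Let $\kappa=(1-\bar\delta)/(16K)$, and fix an integer $\lambda\ge\kappa^{-2}$. Identify the transitions with distinct rational rewards in $(0,1)$. Add three *ordinary* rewards, $0$, $5$, and $7$.

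For a small rational $\eta>0$, type $k$ gives transition $a$ the probability $\eta\lambda^{\Delta_k(a)}$, where $\Delta_k(a)$ is the integer by which $a$ changes $\ell_k$. The ordinary rewards are assigned as follows:

- Type 1 gives probability $\eta$ to each of 0 and 5, and its remaining mass to 7.
- Each $g_i$ gives probability $\eta$ to each of 0 and 7, and its remaining mass to 5.
- Each bad type divides its remaining mass equally among 0, 5, and 7.

Let $J\ge1$ bound $\Delta_1(a)-\Delta_{b_i}(a)$ for all $a$ and $i$. Choose $\eta$ so small that:

- the transitions have total probability at most $1/4$ under each type;
- the three groups of types have means within $\kappa$ of 7, 5, and 4, respectively;
- $16\eta\le\lambda^{-(J+2)}$.

These distributions do not depend on $n$. Let $\pi^n_k$ be proportional to $\lambda^{\ell_k(y^0)}$. For any history $h$ of length $t$, define
$$\ell_k(h)=\ell_k(y^0)+\log_\lambda[L_k(h)/\eta^t],$$
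and define $\Gamma$ accordingly. The posterior is proportional to $\lambda^{\ell_k(h)}$. If $h$ consists of transitions only, $\ell_k(h)$ is the score of the vector it produces.

*Step 4: The retention rule.* Scale the prior weights so that the largest is 1. By (a), type $g_0$ and one bad type have weight 1, and type 1 has weight $\lambda^{-4}\le\kappa$. Evaluate (2.1) at this prior for two trial values of $\nu$:
$$\nu=4+2\kappa:\quad\Phi\ge(1-3\kappa)-3\kappa K>0,$$
$$\nu=5-2\kappa:\quad\Phi\le\frac{9\kappa+3\lambda^{-4}}{1-\bar\delta}-(1-3\kappa)<0.$$
So the reservation reward of the stationary bandit lies between these values. The labels are therefore correct, and $\kappa\le|R_k-\nu|\le3$ for every type.

Now scale the posterior weights so that the largest bad weight is 1. If $\Gamma\ge1$, then $\Phi\ge\kappa\lambda-3K>0$. If $\Gamma\le-1$, then $\Phi\le12/[\lambda(1-\bar\delta)]-\kappa<0$. Thus
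$$\text{the arm is retained if }\Gamma\ge1,\text{ and discarded if }\Gamma\le-1.\tag{III.1}$$

*Step 5: If the machine halts, type 1 survives.* By (b) and (III.1), the history that spells out the computation is viable. It has positive $P_1$-probability. At its end, the posterior satisfies $\sum_{b\in B}p_b/p_1\le K/\lambda$.

This ratio is a nonnegative $P_1$-martingale. So with conditional probability at least $1/2$, it stays below $2K/\lambda$ forever. In that event $\Phi(p)\ge p_1(\kappa-6K/\lambda)>0$ at all later dates. Hence $U_1>0$.

*Step 6: Type 1 survives in no other way.* Consider an infinite path on which the arm is always retained, and which does not begin with a complete halting computation. Let
$$u=\min_i(\ell_1-\ell_{b_i}).$$
We show that $u\le-1$ at all dates.

By (c) and (III.1), the path follows the computation until the first ordinary reward, if there is one. During this time $u=-2$.

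A transition raises $u$ by at most $J$. An ordinary reward raises it by at most $\log_\lambda4\le1$, since bad types give it probability at least $1/4$. In particular, $u\le-1$ just after the first ordinary reward.

The quantity $\ell_1+\ell_{g_i}-2\ell_{b_i}$ starts at zero and is unchanged by transitions. At an ordinary reward, $f_1f_{g_i}/f_{b_i}^2\le16\eta$. So from the first ordinary reward onward,
$$\ell_1+\ell_{g_i}-2\ell_{b_i}\le-(J+2)\qquad(i=0,1,2).\tag{III.2}$$

Suppose $u\le-1$ at one of these dates. Retention requires $\Gamma>-1$, and type 1 trails a bad type by at least 1. So some $g_i$ has a score exceeding the highest bad score minus 1. In particular, $\ell_{g_i}-\ell_{b_i}>-1$. By (III.2), $u\le\ell_1-\ell_{b_i}<-J-1$. Hence $u\le-1$ at the next date, which completes the induction.

Under $P_1$, $u\to\infty$ almost surely. So the paths considered in this step have $P_1$-probability zero.

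By Steps 5 and 6, $U_1>0$ if and only if the machine halts from $(n,0)$. If it halts after $t$ transitions, Step 6 also gives $U_1\le4^{-t}$. A positive computable lower bound on $U_1$ would therefore give a computable bound on the halting time, which is impossible. *Q.E.D.*
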